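\documentclass[12pt]{article}
\usepackage[a4paper,margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lap}{\mathcal{L}}
\DeclareMathOperator{\Ein}{Ein}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{On the Number of Reassignments Needed to Track\\ the Maximum of a Random Assignment Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rows of an $n\times n$ matrix with i.i.d.\ entries arrive one at a time, and the maximal assignment is updated after each arrival. We count how often rows that are already placed change their columns, assuming that the entries have a bounded density and a log-concave distribution function. For regular power tails the expected total is of order $n$. For a class of regular light tails, including the Gaussian, exponential and Gumbel laws, the total is $n(\log\log n+\gamma-1-\log2)+o(n)$. If the density behaves like the power $\alpha-1\ge0$ of the distance to a finite right endpoint, the total is asymptotic to $c_\alpha n(\log n)^{1/\alpha}$, with $c_1=1/4$. The last two statements hold in $L^1$, and all three have versions for rectangular matrices.
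\end{abstract}

\section{Introduction}

Write $[n]=\{1,\dots,n\}$. Let $(X_{ij})$ be an $n\times m$ matrix, $n\le m$, of independent copies of a continuous random variable $X$. An \emph{assignment} of the first $k$ rows is an injection $\pi\colon[k]\to[m]$. The values $S(\pi)=\sum_{i\le k}X_{i,\pi(i)}$ form the \emph{random assignment process}. Denote its maximum by $\M_{k,m}$ and the almost surely unique maximizer by $\pi_k$.

The first-order asymptotics of the maximum was found by Mordant and Segers~\cite{MS21} for Gaussian entries and by Lifshits and Tadevosian~\cite{LT22} for entries with an unbounded, slowly varying upper quantile function and an integrable negative part. Moskalenko~\cite{Mo25} extended it to rectangular matrices and proved a law of large numbers. The lower bounds in these papers come from the greedy algorithm, in which the rows arrive in turn, take the best free column and never move again.

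We ask how much moving is needed to hold the \emph{exact} maximum after every arrival. Put
\[
L_k=\#\{i\le k\colon \pi_{k+1}(i)\ne\pi_k(i)\},\qquad R_{n,m}=\sum_{k=0}^{n-1}L_k .
\]
Thus $R_{n,m}$ is the total number of \emph{reassignments}. If rows are users and columns are channels, it counts the channel switches imposed on users already in the system. Also, $n+R_{n,m}$ is the total length, counted in rows, of the paths used by the shortest augmenting path method (see~\cite{JV87}) started from the empty assignment. Even when $m=n$, the question involves the whole chain of rectangular problems of sizes $k\times n$.

The corresponding question for \emph{unweighted} bipartite matchings goes back to Grove et al.~\cite{GKKV95}. There $O(n\log n)$ reassignments suffice for a random order of arrival~\cite{CDKL09}, and $O(n\log^2n)$ suffice for every order~\cite{BHR19}. With weights there is no such deterministic bound: for $X_{ij}=ij$ every row moves at every step. For random weights the optimal value is well understood in the classical bounded-cost setting~\cite{Al01,Wa12,Mor26}, but we know of no earlier result on $R_{n,m}$.

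Let $F$ be the distribution function of $X$, and let $x_-<x_+$ be the endpoints of its support. Our standing assumption is the following.
\begin{itemize}
\item[(A)] $X$ has a bounded density $f$, and $h=f/F$ is non-increasing on $(x_-,\infty)$.
\end{itemize}
The second condition says that $F$ is log-concave. It holds for all log-concave densities, for densities that decrease on their support, and for the lognormal and Fr\'echet laws; see~\cite{BB05}.

Under (A) alone, $\E R_{n,n}$ lies between $(n-1)/4$ and $(\frac12+o(1))n\log n$ (Theorem~\ref{th:bounds}). Under further regularity assumptions on the right tail, the three types of extreme value theory give three different answers.
\begin{enumerate}
\item For power tails, such as Pareto and Fr\'echet, $\E R_{n,n}\asymp n$ (Theorem~\ref{th:F}).
\item For regular light tails, such as Gaussian, exponential, Gumbel and lognormal,
\[
R_{n,n}/n-\log\log n\to\gamma-1-\log2\quad\text{in }L^1,
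\]
where $\gamma$ is Euler's constant (Theorem~\ref{th:G}).
\item If $x_+<\infty$ and $f(x_+-x)\sim cx^{\alpha-1}$ with $\alpha\ge1$, then $R_{n,n}\sim c_\alpha n(\log n)^{1/\alpha}$ in $L^1$ (Theorem~\ref{th:W}). For the classical minimization problem with uniform or exponential costs this gives $\frac14n\log n$.
\end{enumerate}

The proofs represent $L_k$ as the length of a loop-erased random walk on the columns, in an environment given by the dual prices. Several ingredients of this representation have earlier sources. The change of variables to a shortest-path tree and dual potentials, with its matrix-tree factor, was used for square matrices by Mordant~\cite{Mor26}. Spanning trees formed by optimal assignments are studied by Caracciolo, Sicuro and Sportiello~\cite{CSS26}. For one free column, the distribution-free law in Theorem~\ref{th:rep}(1) is the Dirichlet law found by Xu~\cite{Xu26}. Inverting choice probabilities, as in Lemma~\ref{lm:diffeo}, is a standard idea in econometrics~\cite{HM93}. We prove the versions that we need.

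Throughout, $f=0$ on $[x_+,\infty)$ and $H=-\log F$. The inverse of $H\colon(x_-,x_+)\to(0,\infty)$ is denoted by $g$; it is a version of the upper quantile function. The function $\eta(z)=h(g(z))$ is non-decreasing, and $g(a)-g(b)=\int_a^b dz/\eta(z)$. Positive constants $c,C$ may change from line to line and may depend on the law of $X$.

\section{Distribution of the prices}

Fix $0\le k<m$ and put $d=m-k$. The \emph{price} $v_j$ is the amount by which $\M_{k,m}$ drops when column $j$ is deleted. Prices are positive on the set $J=\pi_k([k])$ of \emph{occupied} columns and vanish on the set $O$ of the $d$ \emph{free} columns. Row $k+1$ takes the column that maximizes $X_{k+1,j}-v_j$, and the old rows then form the best assignment avoiding that column.

For a vector $v$ with $\min v=0$ and independent copies $X_l$ of $X$, let $U=\max_l(X_l-v_l)$, and let $p_j=p_j(v)$ be the probability that the maximum is attained at $j$. The distribution function of $U$ is $A(u)=\prod_lF(u+v_l)$. Define
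\[
W_{jl}=\int_{x_-}^\infty h(u+v_j)h(u+v_l)A(u)\,du,\qquad D_j=\sum_{l=1}^mW_{jl},\qquad P(j,l)=\frac{W_{jl}}{D_j}.
\]
We have $W_{jl}\le\sup f$ for $j\ne l$, and $W_{jj}\le W_{jl}$ if $v_l=0$. So $D_j$ is finite whenever some column other than $j$ has price zero. By Fubini's theorem and the identity $A'(u)=A(u)\sum_lh(u+v_l)$,
\begin{equation}\label{eq:pD}
p_j=\int_{x_-}^\infty h(u+v_j)A(u)\,du=\E H(U+v_j),\qquad D_j=\E h(U+v_j).
\end{equation}

A \emph{forest} is a map $\sigma\colon J\to[m]$ without cycles or fixed points. The \emph{depth} of a column is the number of iterations of $\sigma$ that take it to $O$.

\begin{theorem}\label{th:rep}
Assume {\rm(A)}, and let $v$ be the price vector of the first $k$ rows.
\begin{enumerate}
\item Let $\xi_1,\dots,\xi_m$ be independent standard exponential variables, let $\theta_k$ be the $(k+1)$-st smallest of them, and put $Z=\sum_l\min(\xi_l,\theta_k)$. Then $p(v)$ is distributed as $(\min(\xi_j,\theta_k)/Z)_{j\le m}$. The latter vector is independent of $Z$, which has the gamma law with shape $k+1$.
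\item The first $k$ rows determine a forest $\sigma$ such that $L_k$ is the depth of the column taken by row $k+1$. Given $v$, this column has law $p$ and is independent of $\sigma$, and the law of $\sigma$ is proportional to $\prod_{j\in J}P(j,\sigma(j))$.
\end{enumerate}
\end{theorem}

We use the matrix-tree theorem in the form
\begin{equation}\label{eq:mtt}
\sum_{\text{forests }\sigma}\ \prod_{j\in J}W_{j,\sigma(j)}=\det\Lap,\qquad \Lap=(D_j\mathbf 1_{j=l}-W_{jl})_{j,l\in J},
\end{equation}
together with the following lemma.

\begin{lemma}\label{lm:diffeo}
Regard $v$ modulo constant vectors. The map $v\mapsto p(v)$ is a $C^1$ diffeomorphism from $\Omega=\{\max v-\min v<x_+-x_-\}$ onto the open probability simplex, with
\[
\frac{\partial p_j}{\partial v_l}=W_{jl}\quad(l\ne j),\qquad \frac{\partial p_j}{\partial v_j}=-\sum_{l\ne j}W_{jl}.
\]
Moreover, $v_j<v_l$ if and only if $p_j>p_l$.
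\end{lemma}

\begin{proof}
The derivatives are obtained from $p_j=\int f(u+v_j)\prod_{l\ne j}F(u+v_l)\,du$ and $\sum_jp_j=1$. They are continuous because $f$ is bounded and integrable. On the convex set $\Omega$ all $W_{jl}$ are positive, so the Jacobian is negative definite modulo constants. Hence the map is an injective local diffeomorphism. Since $p_j\le\Prob(X_j-X_l\ge v_j-v_l)$, we have $\min_jp_j\to0$ as $v$ leaves compact subsets of $\Omega$. The image is therefore both open and closed in the open simplex. The last claim follows from~\eqref{eq:pD}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rep}]
Take an assignment $\pi$ with image $J$, a forest $\sigma$, a vector $u\in\R^k$, and a vector $v$ that is positive on $J$ and zero elsewhere. Consider the matrices with
\begin{equation}\label{eq:chart}
X_{il}=u_i+v_l\ \text{ for }l\in\{\pi(i),\sigma(\pi(i))\},\qquad X_{il}<u_i+v_l\ \text{ for all other }l.
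\end{equation}
For such a matrix and any assignment $\pi'$,
\[
S(\pi)-S(\pi')=\sum_i\bigl(u_i+v_{\pi'(i)}-X_{i,\pi'(i)}\bigr)+\sum_{j\notin\pi'([k])}v_j .
\]
So $\pi$ is optimal, and every assignment avoiding $j$ loses at least $v_j$. The loss is exactly $v_j$ if each row on the path $j,\sigma(j),\dots$ moves one step along it. Thus $v$ is the price vector and $L_k$ is the stated depth. Outside a null set, the matrix determines $(\pi,\sigma,u,v)$.

Conversely, take a matrix in which all assignments have different values, and let $\pi=\pi_k$. Give the arc from $j=\pi(i)$ to $l\ne j$ the length $X_{ij}-X_{il}$. By optimality, all cycles and all paths from $J$ to $O$ have positive length. Different simple paths from $j$ to $O$ have different lengths, because they produce different assignments. Let $v_j$ be the distance from $j$ to $O$, let $\sigma(j)$ be the first step of the shortest path, and put $u_i=X_{i,\pi(i)}-v_{\pi(i)}$. Then~\eqref{eq:chart} holds.

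The map from $(u,v_J)$ to the $2k$ entries fixed by~\eqref{eq:chart} has determinant $\pm1$. Indeed, in order of increasing depth of $j=\pi(i)$, one recovers $u_i=X_{i,\sigma(j)}-v_{\sigma(j)}$ and then $v_j=X_{ij}-u_i$. Integrate out the other entries and $u$, and sum over the $k!$ assignments with image $J$. We find that $(J,\sigma,v_J)$ has density $k!\prod_{j\in J}W_{j,\sigma(j)}$, which vanishes for $v\notin\Omega$. Since row $k+1$ is independent of the earlier rows, this proves (2).

By~\eqref{eq:mtt}, the pair $(J,v_J)$ has density $k!\det\Lap$. By Lemma~\ref{lm:diffeo}, the map $v_J\mapsto p_J$ has Jacobian matrix $-\Lap$. Hence $(J,p_J)$ has the constant density $k!$ on the set
\[
0<p_j<\frac1d\Bigl(1-\sum_{l\in J}p_l\Bigr),\qquad j\in J.
\]
On the other hand, let $J$ index the $k$ smallest $\xi_j$. Then $(J,\xi_J,\theta_k)$ has density $d\cdot e^{-Z}$ on $\{0<\xi_j<\theta_k,\ j\in J\}$. In the variables $(\xi_J/Z,Z)$ this becomes $Z^ke^{-Z}$, with $\xi_J/Z$ ranging over the same set. This proves (1).
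\end{proof}

\section{Bounds for the expectation}

\begin{theorem}\label{th:bounds}
Assume {\rm(A)}. There is an absolute constant $C$ such that, for $m\ge2$ and $0\le k<m$,
\[
\frac k{2m}\le\E L_k\le\min\Bigl\{\frac k{m-k},\ C\sqrt m\,(\log m)^{3/2}\Bigr\}.
\]
In particular, $(n-1)/4\le\E R_{n,n}\le(\frac12+o(1))\,n\log n$.
\end{theorem}

Given $v$, let $(Y_r)_{r\ge0}$ be the Markov chain with initial law $p$ and transition matrix $P$, stopped at $\tau=\min\{r\colon Y_r\in O\}$. Wilson's theorem~\cite{Wi96} describes a forest with law proportional to $\prod_jP(j,\sigma(j))$ as follows. Its paths from any prescribed columns can be generated one after another, by running the chain until it hits $O$ or an earlier path and erasing loops in chronological order. We may therefore couple $L_k$ with $\tau$ so that $L_k\le\tau$, with equality if the chain visits no column twice.

Let $\psi_j$ be the mean hitting time of $O$ from $j$, with $\psi=0$ on $O$. Then $\Lap\psi_J=D_J$, and
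\begin{equation}\label{eq:T}
T_k:=\E(\tau\mid v)=\sum_jp_j\psi_j=p_J^{\top}\Lap^{-1}D_J .
\end{equation}
Number the columns by increasing price, so that $O=[d]$. Assumption (A) gives the key property:
\begin{equation}\label{eq:mono}
l\mapsto p_l\quad\text{and}\quad l\mapsto P(j,l)\quad\text{are non-increasing.}
\end{equation}
Each step therefore lands in $O$ with probability at least $d/m$, whence
\begin{equation}\label{eq:geom}
\Prob(\tau\ge r\mid v)\le(k/m)^r,\qquad \E(L_k\mid v)\le T_k\le k/d .
\end{equation}
For small $d$ we also need a birthday bound.

\begin{lemma}\label{lm:birthday}
Let $Y_0,Y_1,\dots$ be a random sequence in $[m]$ such that the conditional law of each term, given the past, is non-increasing on $[m]$. Then its first $C\sqrt m(\log m)^{3/2}$ terms are distinct with probability $O(m^{-4})$. The constants are absolute.
\end{lemma}

\begin{proof}
Let $c_i=\#\{i'<i\colon Y_{i'}<Y_i\}$. For a non-increasing law $\nu$ and a set $B\subset[m]$ we have $\nu_l\,\#\{b\in B\colon b<l\}\le\nu(B)$ for every $l$. Hence
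\[
\sum_{l\notin B}\nu_l\Bigl(1+\frac{\#\{b\in B\colon b<l\}}m\Bigr)\le1 .
\]
So $\mathbf 1\{Y_0,\dots,Y_r\text{ distinct}\}\prod_{i\le r}(1+c_i/m)$ is a supermartingale. As $1+x\ge e^{x/2}$ on $[0,1]$,
\begin{equation}\label{eq:superm}
\Prob\Bigl(Y_0,\dots,Y_r\text{ distinct},\ \sum_{i\le r}c_i\ge y\Bigr)\le e^{-y/(2m)}.
\end{equation}

Split $[m]$ into $N\le C\log m$ intervals, each of which is a singleton or satisfies $\sum_{l\in I}1/l\le1/8$. Split the first $(N+1)w$ terms into $N+1$ consecutive windows of length $w=\lceil8\sqrt{m\log m}\rceil$. A non-increasing law satisfies $\nu_l\le1/l$. By comparison with the binomial law, outside an event of probability $N(N+1)e^{-w/32}$, no interval of the second kind receives more than $w/4$ terms of any window. If the terms are distinct, the same is true of the singletons.

Two windows have their medians in the same interval $I$. The earlier one then has at least $w/4$ terms below $I$, and the later one has at least $w/2$ terms in or above $I$. Thus $\sum_ic_i\ge w^2/8$, and~\eqref{eq:superm} completes the proof.
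\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bounds}]
\emph{Lower bound.} By Theorem~\ref{th:rep},
\[
\Prob(L_k=0)=\E\frac{d\,\theta_k}Z=\frac{d\,\E\theta_k}{\E Z}=\frac1{k+1}\sum_{i=d}^m\frac di\le\frac1{k+1}\sum_{i=d}^m\Bigl(1-\frac{i-d}m\Bigr)=1-\frac k{2m}.
\]

\emph{Upper bound.} The first bound is~\eqref{eq:geom}. For the second, note that $\sigma$ is obtained by choosing the $\sigma(j)$ independently with laws $P(j,\cdot)$ and conditioning on getting a forest. By~\eqref{eq:mtt}, the condition has probability $\det(I-P_J)$, where $P_J$ is the restriction of $P$ to $J$. Repeated use of Cramer's rule gives $\det(I-P_J)=\prod_{j>d}(1-\rho_j)$, where $\rho_j$ is the probability that the chain started at $j$ returns to $j$ before visiting $[j-1]$. By~\eqref{eq:mono}, the position of the first return to $[j]$ has a non-increasing law. So $\rho_j\le1/j$ and $\det(I-P_J)\ge d/m$. Consequently
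\[
\Prob(L_k\ge r\mid v)\le m\,\Prob(Y_0,\dots,Y_{r-1}\text{ are distinct and lie in }J\mid v).
\]
Continue the chain after $\tau$ by independent uniform steps, apply Lemma~\ref{lm:birthday}, and use $L_k\le m$. The bounds on $\E R_{n,n}$ follow by summation.
\end{proof}

From now on, put $d_0=\lceil\sqrt m/\log^2m\rceil$ and $d_1=\lceil\sqrt m\log^2m\rceil$. Theorem~\ref{th:bounds} shows that the last steps are negligible:
\begin{equation}\label{eq:last}
\sum_{k\colon m-k<d_0}\E L_k=o(m).
\end{equation}

\section{Heavy tails}

\begin{theorem}\label{th:F}
Suppose that
\begin{enumerate}
\item assumption {\rm(A)} holds and $x_+=\infty$,
\item $xf(x)/(1-F(x))$ is bounded away from $0$ and $\infty$ for large $x$.
\end{enumerate}
Then $n^2/(8m)\le\E R_{n,m}\le Cn^2/m$ for all $2\le n\le m$.
\end{theorem}

The idea is to express the sum of the $T_k$ through the total rise of the prices. In the notation of Theorem~\ref{th:rep}, put, for $0<\theta\le\max_l\xi_l$,
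\[
Z(\theta)=\sum_l\min(\xi_l,\theta),\qquad p_j(\theta)=\frac{\min(\xi_j,\theta)}{Z(\theta)},\qquad N(\theta)=\#\{l\colon\xi_l\ge\theta\}.
\]
Lemma~\ref{lm:diffeo} turns $p(\theta)$ into a continuous, piecewise $C^1$ price vector $v(\theta)$ with $N(\theta)$ free columns. Let $D_j(\theta)$ and $T(\theta)$ be given by~\eqref{eq:pD} and~\eqref{eq:T} for this vector. Then $T(\theta_k)$ is distributed as $T_k$.

\begin{lemma}\label{lm:flow}
Each $v_j(\theta)$ is non-decreasing, $T(\theta)N(\theta)=Z(\theta)\sum_{j\in J}D_j(\theta)v_j'(\theta)$ away from the points $\xi_l$, and
\[
\sum_{k\colon m-k\ge d_0}\E T_k=\E\int_{\{N(\theta)\ge d_0\}}T(\theta)N(\theta)\,d\theta .
\]
\end{lemma}

\begin{proof}
Away from the points $\xi_l$ we have $-\Lap v_J'=p_J'=-(N/Z)p_J$. So $v_J'=(N/Z)\Lap^{-1}p_J$. The matrix $\Lap^{-1}=\sum_{r\ge0}P_J^r\operatorname{diag}(D_J)^{-1}$ is symmetric with non-negative entries, which gives the first two claims.

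Let $\widetilde T=T\mathbf 1\{N\ge d_0\}$. The sum in the lemma equals $\sum_l\E\widetilde T(\xi_l)$. On $\{\xi_l\ge\theta\}$ the value $\widetilde T(\theta)$ does not depend on $\xi_l$. Since the density of $\xi_l$ equals its tail function, $\E\widetilde T(\xi_l)=\int\E[\widetilde T(\theta);\,\xi_l\ge\theta]\,d\theta$. Summing over $l$ gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:F}]
Theorem~\ref{th:bounds} gives the lower bound, and also the upper bound for $n\le m/2$. By~\eqref{eq:geom} and~\eqref{eq:last}, it remains to show that the sum in Lemma~\ref{lm:flow} is $O(m)$.

Choose $x_0>\max(0,x_-)$ such that $cH(x)\le xh(x)\le CH(x)$ for $x\ge x_0$. Integrating the left inequality yields
\begin{equation}\label{eq:gpoly}
g(z')/g(z)\le(z/z')^{C},\qquad 0<z'\le z\le H(x_0).
\end{equation}
Let $M_d$ be the maximum of $d\ge2$ copies of $X$. The function $\Delta(d)=\E h(M_d)$ is non-increasing, and
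\[
\varepsilon_d:=\E[h(M_d);\,M_d<x_0]\le2F(x_0)^{d-1}\sup f .
\]
The variable $d\cdot H(M_d)$ is standard exponential. So~\eqref{eq:gpoly} and the bound $h(x)\le CH(x)/x$ give $\Delta(d)\le C/(d\,g(1/d))$ for large $d$. When there are $d$ free columns, $U$ is at least the maximum of the entries in those columns. Hence, for an occupied column $j$,
\begin{equation}\label{eq:three}
D_j\le\E h(U)\le\Delta(d),\qquad D_j\le\frac{Cp_j}{v_j}+\varepsilon_d,\qquad p_j\le H(v_j+x_0)+F(x_0)^d .
\end{equation}

Since $TN\le m$, the integral in Lemma~\ref{lm:flow} is at most $m\max_l\xi_l$. By the Cauchy--Schwarz inequality, at a cost of $o(m)$ we may restrict to the event that $\sum_l\xi_l\le2m$ and all $\xi_l$ lie in $[m^{-3},\log^2m]$. Fix $j$, and consider the values $\theta>\xi_j$ with $N(\theta)\ge d_0$. For them $Zp_j=\xi_j$ and $p_j\ge\xi_j/(2m)$. The third inequality in~\eqref{eq:three} then gives
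\[
v_j\le g\bigl(\xi_j/(4m)\bigr)\le m^C .
\]

Put $N_j=\max\{d_0,N(\xi_j+1)\}$ and $w_j=1/(2m\Delta(N_j))$. If $\theta=\xi_j+1$ belongs to our range, then at this point
\[
1/Z=\E H(U)-\E H(U+v_j)\le v_j\Delta(N_j),
\]
so $v_j\ge w_j$. By monotonicity of $v_j$, the inequality $v_j(\theta)<w_j$ forces $\theta<\xi_j+1$, and therefore $N(\theta)\ge N_j$ and $ZD_j\le1/w_j$. The part of $\int ZD_j\,dv_j$ with $v_j<w_j$ is thus at most $1$.

On the remaining part use the second inequality in~\eqref{eq:three}, and then~\eqref{eq:gpoly}:
\[
\int ZD_j\,dv_j\le2+C\xi_j\log^+\frac{g(\xi_j/(4m))}{w_j}\le2+C\xi_j\Bigl(1+\log\frac m{N_j}+\log^+\frac1{\xi_j}\Bigr).
\]
Given $\xi_j$, the variable $N(\xi_j+1)$ is binomial with parameters $m-1$ and $e^{-\xi_j-1}$. Hence $\E(m/N_j\mid\xi_j)\le2e^{\xi_j+1}$. By Jensen's inequality the right-hand side above has bounded expectation. Summing over $j$ completes the proof.
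\end{proof}

\section{Laws of large numbers}

Put
\[
s_{n,m}=\log\frac m{\max(m-n,\sqrt m)},\qquad \Ein(s)=\int_0^s\frac{1-e^{-x}}x\,dx .
\]
Recall that $\Ein(s)=\log s+\gamma+o(1)$ as $s\to\infty$.

\begin{theorem}\label{th:G}
Suppose that
\begin{enumerate}
\item assumption {\rm(A)} holds,
\item for every $C>0$, uniformly for $|\log x|\le C\log\log(1/z)$,
\begin{equation}\label{eq:G}
\frac{\eta(xz)}{\eta(z)}=x\Bigl(1+o\Bigl(\frac1{\log\log(1/z)}\Bigr)\Bigr),\qquad z\to0 .
\end{equation}
\end{enumerate}
Then, uniformly in $n\le m$,
\[
\E\bigl|R_{n,m}-\bigl(m\Ein(s_{n,m})-n\bigr)\bigr|=o(m),\qquad m\to\infty .
\]
In particular, $R_{n,n}/n-\log\log n\to\gamma-1-\log2$ in $L^1$.
\end{theorem}

\begin{remark}
For the Gumbel, exponential and logistic laws, $\eta(z)$ equals $z$, $e^z-1$ and $1-e^{-z}$ respectively. For the Gaussian law, $\eta(z)=z\sqrt{2y}\,(1+O(y^{-1}\log y))$ with $y=\log(1/z)$. Passing to the lognormal law multiplies the Gaussian ratio in~\eqref{eq:G} by $1+O(y^{-1/2}\log y)$. So Theorem~\ref{th:G} applies to all five laws.
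\end{remark}

Let $\mu$ be the standard exponential law. Let $\mathcal K$ be the set of measurable functions $K\ge0$ on $(0,\infty)^2$ such that, almost everywhere,
\[
\int K(t,y)\,\mu(dy)=t,\qquad\int K(t,y)\,\mu(dt)=y .
\]
For $\alpha>1$ put $\beta=1+1/\alpha$. The set $\mathcal K\cap L^\beta(\mu\otimes\mu)$ is closed and convex, and it contains the function $ty$. It therefore has a unique element $K_\alpha$ of least norm. Define
\[
\kappa_\alpha=\iint K_\alpha^{1-1/\alpha}\,d\mu\,d\mu\in(0,1)\quad(\alpha>1),\qquad\kappa_1=\frac12 .
\]

\begin{theorem}\label{th:W}
Suppose that
\begin{enumerate}
\item assumption {\rm(A)} holds and $x_+<\infty$,
\item $f(x_+-x)\sim cx^{\alpha-1}$ as $x\downarrow0$, for some $c>0$ and $\alpha\ge1$.
\end{enumerate}
If $m\to\infty$ and $n/m\to1$, then
\[
\frac{R_{n,m}}{n\,s_{n,m}^{1/\alpha}}\to\alpha\kappa_\alpha\quad\text{in }L^1 .
\]
In particular, $R_{n,n}/(n(\log n)^{1/\alpha})\to c_\alpha=2^{-1/\alpha}\alpha\kappa_\alpha$ in $L^1$, and $c_1=1/4$.
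\end{theorem}

In the setting of Theorem~\ref{th:W}, an increasing affine change of $X$ lets us assume that $x_+=0$ and $H(-x)\sim x^\alpha$. Then $\eta(z)\sim\alpha z^{1-1/\alpha}$.

The proofs use three lemmas. The first replaces $L_k$ by $T_k$.

\begin{lemma}\label{lm:reduce}
Under {\rm(A)}, uniformly in $n\le m$,
\[
\E\Bigl|\sum_{k<n,\ m-k\ge d_1}(L_k-T_k)\Bigr|=o(m).
\]
\end{lemma}

\begin{proof}
Let $\bar L_k$ be the conditional mean of $L_k$ given the first $k$ rows. The variables $L_k-\bar L_k$ are martingale differences. By~\eqref{eq:geom}, their sum has variance at most $C\sum_{d\ge d_1}(m/d)^2=O(m^{3/2})$.

Now condition on $v$. Let $L,L'$ be the depths, in the same forest, of two independent columns with law $p$. Then $\E(\bar L_k-T_k)^2=\E(L-T_k)(L'-T_k)$. Generate $L,L'$ by Wilson's theorem from two independent copies of the chain, with hitting times $\tau,\tau'$.

By~\eqref{eq:mono}, at every step the chance of landing on a given occupied column is at most $1/d$ times the chance of landing in $O$. So one chain repeats a column with probability at most $\sum_rr\,\Prob(\tau=r)/d=T_k/d$. Likewise, the second chain visits a given occupied column with probability at most $1/d$, so it meets the first chain in $J$ with probability at most $T_k/d$. Thus $(L,L')=(\tau,\tau')$ outside an event of probability at most $3m/d^2$.

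All four variables have fourth moments $O((m/d)^4)$, and $\E(\tau-T_k)(\tau'-T_k)=0$. H\"older's inequality gives $\E(\bar L_k-T_k)^2\le C(m/d)^2(m/d^2)^{1/2}$. Therefore
\[
\sum_{d\ge d_1}\E|\bar L_k-T_k|\le Cm^{5/4}d_1^{-1/2}=o(m).\qedhere
\]
\end{proof}

Fix $\varepsilon\in(0,1/2)$, and let $k\ge\varepsilon m$ and $d\ge d_0$. Number the columns by increasing price, and put $s=\log(m/d)$ and $b_j=mp_j$. Constants may now depend on $\varepsilon$, and $m$ is large. Call the price vector \emph{typical} if
\begin{equation}\label{eq:typ}
\begin{gathered}
b_1=\frac s{1-e^{-s}}\bigl(1+O(m^{-1/10})\bigr),\qquad b_m\ge m^{-3},\qquad\frac1m\sum_jb_j^4=O(1),\\
\sup_{0\le x<b_1}\Bigl|\frac1m\#\{j\colon b_j>x\}-e^{-xk/m}\Bigr|=O(m^{-1/10}).
\end{gathered}
\end{equation}
With suitable implied constants this event has probability $1-O(m^{-1/4})$. To see this, use Theorem~\ref{th:rep}(1). The variable $\theta_k$ has mean $s+O(1/d)$ and variance at most $2/d$. Apply Chebyshev's inequality to $\theta_k$, $Z$ and $\sum_j\xi_j^4$, a union bound to $\min_j\xi_j$, and the Dvoretzky--Kiefer--Wolfowitz inequality to the empirical law of the $\xi_j$. Since $T_k\le m/d$, atypical vectors contribute $o(m)$ to $\sum_k\E T_k$.

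The next lemma shows that the chain nearly forgets its initial law, so that Kac's formula for return times determines $T_k$.

\begin{lemma}\label{lm:kac}
Under the assumptions of Theorem~\ref{th:G} or Theorem~\ref{th:W}, for typical prices,
\[
\Bigl|T_k-\frac{\sum_{j\in J}D_j}{d\,D_1}\Bigr|\le\min\bigl\{C(1+s)^6,\ e^s\|p-P(1,\cdot)\|_1\bigr\}.
\]
\end{lemma}

\begin{proof}
\emph{A change of variable.} Define $u(t)$ by $A(u(t))=e^{-t}$, and put
\[
K(t,j)=mH(u(t)+v_j),\qquad\nu_t(j)=\frac{h(u(t)+v_j)}{\sum_lh(u(t)+v_l)} .
\]
The function $K$ is non-decreasing in $t$ and non-increasing in $j$. With the convention $\eta(0)=0$, we have
\begin{gather}
\frac1m\sum_jK(t,j)=t,\qquad\int K(t,j)\,\mu(dt)=b_j,\qquad D_j=\int\eta\bigl(K(t,j)/m\bigr)\,\mu(dt),\label{eq:marg}\\
p_l=\int\nu_t(l)\,\mu(dt),\qquad P(j,l)=\frac1{D_j}\int\eta\bigl(K(t,j)/m\bigr)\,\nu_t(l)\,\mu(dt).\label{eq:mix}
\end{gather}
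Put $t_1=\log^2m$. Since $H(u(t))\le t/d$, we have $K\le mt$ and $\eta(K/m)\le e^{t/d}\sup f$. Hence the range $t>t_1$ contributes less than any power of $m$ to these integrals.

\emph{Bounds on $K$.} By the moment bound in~\eqref{eq:typ}, there is a constant $\delta>0$ such that $\sum_{j<j_0}p_j\le1/4$ for $j_0=\lceil\delta m\rceil$. Fix $t_0$ with $\int_{t_0}^\infty t\,\mu(dt)\le1/4$. By~\eqref{eq:marg}, $m^{-1}\sum_{j\ge j_0}\int_0^{t_0}K\,d\mu\ge1/2$. Monotonicity and~\eqref{eq:marg} now give
\begin{equation}\label{eq:ref}
\tfrac12\le K(t,j_0)\le t/\delta\quad(t\ge t_0),\qquad K(t,j)\le e^tb_j .
\end{equation}
Let $B=2e^{t_0}b_1$, so that $2\le B\le C(1+s)$. We claim that
\begin{equation}\label{eq:ratio}
K(t,1)\le B^3K(t,j_0),\qquad t_0\le t\le t_1 .
\end{equation}
Note that $v_{j_0}=g(K(t,j_0)/m)-g(K(t,1)/m)$ for all $t\ge t_0$. Taking $t=t_0$ gives $v_{j_0}\le g(1/(2m))-g(B/(2m))$.

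Under~\eqref{eq:G}, put $a_m=1/(m\eta(1/m))$. Uniformly for $x,x'\in[\log^{-C}m,\log^Cm]$,
\begin{equation}\label{eq:glog}
g(x/m)-g(x'/m)=(1+o(1))\,a_m\log(x'/x).
\end{equation}
Thus $v_{j_0}\le2a_m\log B$, and~\eqref{eq:glog} with $x=K(t,j_0)$ and $x'=B^3x$ proves~\eqref{eq:ratio}.

In the setting of Theorem~\ref{th:W}, the bound on $v_{j_0}$ and~\eqref{eq:ref} show that $u(t_1)\to0$. The ratio $|u(t)|/|u(t)+v_{j_0}|$ is non-increasing for $t\ge t_0$. Since $H(-x)\sim x^\alpha$, it follows that $K(t,1)/K(t,j_0)\le2K(t_0,1)/K(t_0,j_0)\le2B$. This again proves~\eqref{eq:ratio}.

\emph{Bounds on $P$.} By~\eqref{eq:ratio}, $K\le\log^Cm$ for $t\le t_1$. In both settings $\eta(z)\ge z^2$ for small $z$, so Jensen's inequality gives $D_j\ge(b_j/(2m))^2\ge m^{-9}$. The range $t>t_1$ is therefore negligible in $P(j,1)$ as well. For $t\le t_0$ we have $\eta(K(t,j)/m)\le e^{t_0}D_j$ by monotonicity. For $t_0\le t\le t_1$,
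\[
\nu_t(1)\le\frac{\eta(K(t,1)/m)}{j_0\,\eta(K(t,j_0)/m)}\le\frac{2B^3}{\delta m}.
\]
So $P(j,1)\le e^{t_0}p_1+3B^3/(\delta m)$. By~\eqref{eq:mono}, all entries of $p$ and of $P$ are at most $Q/m$, where $Q=C(1+s)^3$.

A non-increasing probability vector bounded by $Q/m$ has mass at least $1/2$ on $\{l>m/(2Q)\}$. Hence it is at least $1/(2m)$ for all $l\le\lfloor m/(2Q)\rfloor+1$. Any two such vectors have common mass at least $1/(4Q)$.

\emph{Hitting times.} Put $\varphi_j=\sum_lP(j,l)\psi_l$ for all $j\in[m]$, and let $\osc\varphi=\max\varphi-\min\varphi$. Then $\psi=(1+\varphi)-\mathbf 1_O(1+\varphi)$ and $1+\varphi\le m/d$. Let each of $\nu,\nu'$ be either $p$ or a row of $P$. Both give $O$ mass at most $dQ/m$, so
\[
|\nu\psi-\nu'\psi|\le\Bigl(1-\frac1{4Q}\Bigr)\osc\varphi+Q .
\]
Taking two rows of $P$ gives $\osc\varphi\le4Q^2$. Taking $p$ and $P(1,\cdot)$ then gives $|T_k-\varphi_1|\le4Q^2$. Also $|T_k-\varphi_1|\le e^s\|p-P(1,\cdot)\|_1$, because $0\le\psi\le e^s$. Finally, summing the equations $\Lap\psi_J=D_J$ yields $d\sum_lW_{1l}\psi_l=\sum_{j\in J}D_j$, that is, $\varphi_1=\sum_{j\in J}D_j/(dD_1)$.
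\end{proof}

We keep the notation of this proof.

\begin{lemma}\label{lm:W}
Under the assumptions of Theorem~\ref{th:W}, along any sequence of typical price vectors with $m\to\infty$ and $s\to\infty$,
\[
D_1\sim s^{1-1/\alpha}\,\eta(1/m),\qquad\sum_{j\in J}D_j\sim\kappa_\alpha\,m\,\eta(1/m).
\]
\end{lemma}

\begin{proof}
\emph{Free columns.} Put $w(t)=-m^{1/\alpha}u(t)$, $w_0=w(t_0)$ and $\tilde v_j=m^{1/\alpha}v_j$. Since $u(t_1)\to0$, uniformly for $t\le t_1$,
\[
K(t,j)=(1+o(1))\,(w(t)-\tilde v_j)_+^\alpha,\qquad\eta(K/m)=(1+o(1))\,\eta(1/m)\,K^{1-1/\alpha}\mathbf 1_{K>0}.
\]
By~\eqref{eq:ref}, $\tilde v_{j_0}\le w_0$ and $w(t)\le\tilde v_{j_0}+Ct^{1/\alpha}$ for $t_0\le t\le t_1$. Together with $K(t_0,j)\le e^{t_0}b_j$, this gives
\begin{equation}\label{eq:dom}
w(t)\le w_0+Ct^{1/\alpha},\qquad K(t,j)\le C(t+b_j),\qquad t\le t_1 .
\end{equation}
For a lower bound on $w(t)$, fix $t>0$. Choose a constant $\delta'>0$ so small that $e^t\sum_{j<j'}p_j<t$ for $j'=\lceil\delta'm\rceil$. By~\eqref{eq:marg} and~\eqref{eq:ref}, $K(t,j')>0$, while $K(t_0,j')\le t_0/\delta'$. Hence $w(t)>\tilde v_{j'}\ge w_0-O(1)$.

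As $b_1\sim s\to\infty$, relations~\eqref{eq:marg} and~\eqref{eq:dom} force $w_0\to\infty$. So $w(t)/w_0\to1$ for each $t$. Dominated convergence gives $b_1\sim w_0^\alpha$ and $D_1\sim w_0^{\alpha-1}\eta(1/m)$. This proves the first claim. It also shows that $dD_1=o(m\eta(1/m))$, so in the second claim we may sum over all columns.

\emph{The case $\alpha=1$.} Here $h=1+o(1)$ on $[u(t_1),0)$ and $h=0$ on $[0,\infty)$. Comparing the definition of $W_{jl}$ with~\eqref{eq:pD}, we get $W_{jl}=(1+o(1))\min(p_j,p_l)$ uniformly. By~\eqref{eq:typ},
\[
\frac1m\sum_jD_j\sim\frac1{m^2}\sum_{j,l}\min(b_j,b_l)\to\E\min(\xi_1,\xi_2)=\frac12 .
\]

\emph{The case $\alpha>1$.} Put $K^{(m)}(t,y)=K(t,j)$ and $b^{(m)}(y)=b_j$, where $j=\lceil me^{-y}\rceil$. The marginals of $K^{(m)}$ with respect to $\mu\otimes\mu$ are $t$ and $b^{(m)}(y)$. By~\eqref{eq:typ}, $b^{(m)}(y)\to y$ pointwise and in $L^2(\mu)$. By~\eqref{eq:dom}, $K^{(m)}$ is bounded in $L^4$. It suffices to prove that $K^{(m)}\to K_\alpha$ in $L^\beta$.

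Let $q_m(x)=-m^{1/\alpha}g(x/m)$ and $\Psi_m(x)=\int_0^xq_m$. The function $q_m$ is increasing, vanishes at zero, is concave by (A), and tends to $x^{1/\alpha}$. So $\Psi_m(x)\le C(1+x^2)$ and $\Psi_m(x)\to x^\beta/\beta$ locally uniformly. Consequently
\begin{equation}\label{eq:Psi}
\iint\Psi_m(G_m)\,d\mu\,d\mu=\frac1\beta\|G_m\|_\beta^\beta+o(1)
\end{equation}
for every sequence $G_m\ge0$ that is bounded in $L^4$.

We have exactly $q_m(K(t,j))=(w(t)-\tilde v_j)_+$. Thus $w(t)-\tilde v_j$ is a subgradient at $K(t,j)$ of the convex function $\Psi_m$ on $[0,\infty)$. It is a function of $t$, of at most linear growth, plus a bounded function of $j$. Its integral against a kernel therefore depends only on the marginals of that kernel. Hence $K^{(m)}$ minimizes $\iint\Psi_m(G)\,d\mu\,d\mu$ among all $G\ge0$ with the same marginals.

To construct a competitor, fix $M>0$. The marginals of $\min(K_\alpha,M)\min(1,b^{(m)}(y)/y)$ fall short of $t$ and $b^{(m)}(y)$ by non-negative functions $r_m(t)$ and $\tilde r_m(y)$. These have a common integral $\lambda_m$, and $\lambda_m\to\lambda=\iint(K_\alpha-M)_+\,d\mu\,d\mu$. Here $\lambda>0$, because $K_\alpha$ has unbounded marginals. The function
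\[
G_m=\min(K_\alpha,M)\min\bigl(1,b^{(m)}(y)/y\bigr)+r_m(t)\tilde r_m(y)/\lambda_m
\]
has the required marginals and is bounded in $L^4$. By minimality and~\eqref{eq:Psi},
\[
\limsup_m\|K^{(m)}\|_\beta\le\|K_\alpha\|_\beta+\|r\|_\beta\|\tilde r\|_\beta/\lambda,
\]
where $r,\tilde r$ are the limits of $r_m,\tilde r_m$. Both limits have integral $\lambda$ and are bounded by the identity function. Splitting the integrals at $2\log(1/\lambda)$ shows that $\|r\|_\beta^\beta$ and $\|\tilde r\|_\beta^\beta$ are $O(\lambda\log(1/\lambda))$ for small $\lambda$. Let $M\to\infty$. Then $\lambda\to0$, and since $\beta<2$ we obtain $\limsup_m\|K^{(m)}\|_\beta\le\|K_\alpha\|_\beta$.

Every weak limit point of $K^{(m)}$ in $L^\beta$ lies in $\mathcal K$, and so it equals $K_\alpha$. Weak convergence together with convergence of norms implies convergence in $L^\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:G}]
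Put $\ell(s)=(e^s-1)/s-1$, and note that $0\le\ell(s)\le k/d$. We first show that
\begin{equation}\label{eq:sumT}
\sum_{k\colon d\ge d_0}\E|T_k-\ell(s)|=o(m).
\end{equation}
The indices $k<\varepsilon m$ contribute at most $2\varepsilon m$, and atypical prices contribute $o(m)$. For typical prices, $K\le\log^Cm$ when $t\le t_1$. In~\eqref{eq:marg}, use~\eqref{eq:G} where $K\ge\log^{-2}m$ and the monotonicity of $\eta$ elsewhere. This gives, uniformly in $j$,
\[
D_j/\eta(1/m)=b_j\bigl(1+o(1/\log\log m)\bigr)+O(\log^{-2}m).
\]
Since $\sum_jb_j=m$, the formula for $b_1$ in~\eqref{eq:typ} yields
\[
\frac{\sum_{j\in J}D_j}{dD_1}=\ell(s)+o\Bigl(\frac{\ell(s)+1}{\log\log m}\Bigr).
\]
These errors sum to $o(m)$, because $\sum_k(\ell(s)+1)=O(m\log\log m)$.

It remains to sum the errors in Lemma~\ref{lm:kac}. Those with $s>s_0$ add up to at most $Cm\int_{s_0}^\infty(1+s)^6e^{-s}ds+o(m)$. For $s\le s_0$ we claim that $\|p-P(1,\cdot)\|_1\to0$ uniformly.

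In this range $t\le K(t,1)\le te^{s_0}$. For fixed $t<t'$, the ratio $\rho=K(t',1)/K(t,1)$ is therefore bounded. Replacing $t$ by $t'$ shifts all the arguments $u(t)+v_l$ by the same amount. By~\eqref{eq:glog}, $K(t',l)=(1+o(1))\rho K(t,l)$ when $K(t,l)\ge1/\log m$. For the other $l$, monotonicity gives $K(t',l)\le2\rho/\log m$. Hence, by~\eqref{eq:G}, uniformly in $l$,
\[
h(u(t')+v_l)=\rho\,h(u(t)+v_l)+o(\eta(1/m)).
\]
Also $\sum_lh(u(t)+v_l)\ge d\,\eta(t/m)$, which is of order $m\eta(1/m)$. It follows that $\|\nu_t-\nu_{t'}\|_1\to0$. By~\eqref{eq:mix}, both $p$ and $P(1,\cdot)$ are mixtures of the $\nu_t$. The mixing densities with respect to $\mu$ are $O(1+t)$ on $[0,t_1]$, and the mass beyond $t_1$ is negligible. The claim follows by dominated convergence. Letting $m\to\infty$, then $s_0\to\infty$, and then $\varepsilon\to0$ proves~\eqref{eq:sumT}.

By~\eqref{eq:geom} and~\eqref{eq:sumT}, the steps with $d_0\le d<d_1$ contribute $O(m\log\log m/\log m)+o(m)$ to $\E R_{n,m}$. Combining this with~\eqref{eq:last}, Lemma~\ref{lm:reduce} and~\eqref{eq:sumT}, we get, in $L^1$,
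\[
R_{n,m}=\sum_{k<n,\ d\ge d_1}\ell\bigl(\log(m/d)\bigr)+o(m).
\]
The summand is monotone in $d$. Comparison with an integral, with the substitution $d=me^{-s}$, shows that the sum equals
\[
m\Ein\Bigl(\log\frac m{\max(m-n,d_1)}\Bigr)-n+o(m).
\]
Replacing $d_1$ by $\sqrt m$ changes the value of $\Ein$ by $O(\log\log m/\log m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:W}]
By Lemmas~\ref{lm:kac} and~\ref{lm:W}, uniformly over typical prices,
\[
T_k=(\kappa_\alpha+o(1))\,e^ss^{1/\alpha-1},\qquad m\to\infty,\ s\to\infty .
\]
Since $n/m\to1$, we have $s_{n,m}\to\infty$. For a fixed $s_0$, the steps with $s\le s_0$ contribute $O(m)$ by~\eqref{eq:geom}. Steps with $d<d_1$ occur only when $s_{n,m}\sim\frac12\log m$, and by~\eqref{eq:geom} and~\eqref{eq:last} they contribute $O(m\log\log m)$ in expectation. Both contributions are $o(ms_{n,m}^{1/\alpha})$. Lemma~\ref{lm:reduce} now gives, in $L^1$,
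\[
R_{n,m}=\kappa_\alpha m\int_0^{s_{n,m}}s^{1/\alpha-1}\,ds+o\bigl(ms_{n,m}^{1/\alpha}\bigr)=(\alpha\kappa_\alpha+o(1))\,n\,s_{n,m}^{1/\alpha}.\qedhere
\]
\end{proof}

\section{Conclusion}

For the laws considered here, the mean number of moves per row in a square matrix is bounded for power tails, grows like $\log\log n$ for regular light tails, and grows like a power of $\log n$ for power behaviour at a finite endpoint. We have not proved that $R_{n,n}/n$ converges in the setting of Theorem~\ref{th:F}. Densities that are unbounded at the right endpoint ($\alpha<1$) violate (A) and are not covered.

\end{document}
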